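# Optimal High-Order Homotopies for the Conformalization of Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction gives a prediction set with finite-sample coverage, provided that the model is refitted at every candidate for the unknown label. For $\ell_1$-penalized generalized linear models, Guha, Ndiaye and Huo (2023) replace these refits by a predictor–corrector homotopy. They prove that its error is at most linear in the distance $\Delta$ to the last refit. We construct a predictor with $m$ directions whose fitted values, up to the solver tolerance, have error of order
$$\chi^{\lceil (m+1)/2\rceil}\,h^{\lfloor (m+1)/2\rfloor-1/2}\,\Delta^{m+1}.$$
Here $h\le1$ is the largest leverage, and $\chi\le h$ is the largest cross-leverage between the test point and a training point. The bound remains valid when the exact active set changes during a step. We prove a matching lower bound for every $m$, $\chi$ and $h$, against all predictors with $m$ directions. For well-conditioned designs of bounded sparsity, the guarantee on the weights improves from $\Delta/\sqrt n$ to $(\Delta/n)^{m+1}$. For analytic losses, order $O(\log(1/\epsilon))$ gives uniform accuracy $\epsilon$ with one inexact refit per sign change of the exact path, plus an overhead bounded independently of $\epsilon$. No strict complementarity or transversality is assumed.

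## 1. Introduction

Suppose that we observe $(x_1,y_1),\dots,(x_n,y_n)$ and a new input $x_{n+1}$, and want a set containing $y_{n+1}$ with probability at least $1-\alpha$. Conformal prediction (Vovk et al., 2005) provides one under exchangeability alone. It appends a candidate $(x_{n+1},z)$ to the data, fits weights $\beta^\star(z)$, and keeps $z$ if the new residual is not unusually large. Computing the set therefore involves the whole path $z\mapsto\beta^\star(z)$.

For the Lasso, this path is piecewise linear and can be traced with one update per kink (Lei, 2019). For other losses its pieces are curved. Guha et al. (2023) refit at estimated kinks $z_t$, to accuracy $\epsilon_{\rm tol}$, and extrapolate linearly between them. Their main theorem bounds the error of the extrapolated weights by
$$\epsilon_{\rm tol}+L\,\frac{\nu}{\mu}\,|z-z_t|.\tag{1}$$
Here $\mu$ and $\nu$ bound the curvature of the loss, and $L\ge1/\sigma_{\min}(X_{A(z_t)})$ depends on the active columns. A predictor that does not move also satisfies (1), and certifying accuracy $\epsilon$ from (1) takes order $1/\epsilon$ refits. We ask how accurate a predictor can be, and how few refits suffice.

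**Contributions.** We modify both the predictor and the active set rule. The predictor is expanded in an auxiliary variable that absorbs the nonlinearity of the test point's loss. Theorem 1 bounds its error at every order, with explicit constants, across any number of exact kinks. Theorem 2 shows that the dependence on step length, leverage and cross-leverage is optimal. Predictors that are polynomial in $z$ cannot reach this rate (Section 6). The active set rule keeps a sign until the corrector refutes it. Theorem 3 then bounds the number of refits through the sign changes of the exact path, even at degenerate kinks. After the first fit, each refit takes a number of proximal gradient iterations independent of the target accuracy.

**Related Works.** High-order continuation is classical for smooth equations (Allgower and Georg, 2012). Liu and Grigas (2023) and Dong et al. (2024) give fast rates for smooth parametric problems. With an $\ell_1$ penalty, Park and Hastie (2007) prove second-order accuracy along the regularization path when the active set stays fixed. Dontchev et al. (2013) allow it to change and obtain fourth-order accuracy at grid points, solving linearized variational inequalities at each. Zhou and Wu (2014) and, for conformal prediction, Li (2024) integrate differential equations between kinks. Our guarantees hold at every candidate and every order, and account for misplaced kinks and inexact refits.

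Other approximations of conformal sets use duality gaps (Ndiaye and Takeuchi, 2019), stability (Ndiaye, 2022), or influence functions for smooth kernel models (Razafindrakoto et al., 2026).

The closest rates concern leave-one-out fits. Treating the perturbed observation separately is the idea behind the Newton correction of Pregibon (1981) and Rad and Maleki (2020). Rubinstein and Hopkins (2025) determine the error of that single step for logistic regression with Gaussian features. Giordano et al. (2019) obtain arbitrary powers of $1/n$ for smooth objectives. Wilson et al. (2020) also treat higher orders and nonsmooth penalties, with an optimization subproblem for each query. We obtain an explicit path for a continuum of queries, and determine the optimal dependence on $(\chi,h)$ at all orders.

**Notation.** Let $N=n+1$, let $X\ne0$ be the $N\times p$ matrix with rows $x_i^\top$, and let $y(z)=(y_1,\dots,y_n,z)$. We write $X_j$ for a column, $X_A$ for a set of columns, and $\mathbf e_i$ for a coordinate vector. The norm $\|\cdot\|$ is Euclidean or spectral. The symbols $\partial_1,\partial_2$ denote partial derivatives, and $[\tau^k]$ extracts the coefficient of $\tau^k$.

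## 2. Sparse Generalized Linear Models

Let $Z=[z_{\min},z_{\max}]$ contain the training labels, and let $|Z|>0$ be its length. For $z\in Z$ and $\lambda>0$, consider
$$\beta^\star(z)\in\arg\min_\beta\ f_z(X\beta)+\lambda\|\beta\|_1,\qquad f_z(u)=\sum_{i=1}^N\ell(y_i(z),u_i).$$
Write $u^\star=X\beta^\star$ and $q^\star=\nabla f_z(u^\star)$. Optimality means $-X^\top q^\star\in\lambda\,\partial\|\beta^\star\|_1$. The active set is $A(z)=\{j:|X_j^\top q^\star(z)|=\lambda\}$.

### 2.1 Assumptions and Properties

Throughout, we use the curvature and rank conditions of Guha et al. (2023), with their domain made explicit.

**(A1)** The loss is nonnegative, $C^2$, and convex in its second argument. A compact interval $J$ contains every point within $\rho>0$ of a fitted value $u_i^\star(z)$, $z\in Z$. On $Z\times J$ we have $0<\mu\le\partial_2^2\ell\le\nu$ and $|\partial_1\partial_2\ell|\le\nu$.

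**(A2)** The matrix $X_{A(z)}$ has full column rank for every $z\in Z$.

These conditions make $u^\star(z)$, and then $\beta^\star(z)$, unique. For order $m\ge1$ we also use the following smoothness condition.

**(S$_m$)** On $Z\times J$, $\ |\partial_2^{k+1}\ell|\le\mu\,k!\,\rho^{1-k}$ for $2\le k\le m+1$.

Any $C^{m+2}$ loss satisfies (S$_m$) after decreasing $\rho$. For a real-analytic loss, Cauchy's estimates give one $\rho$ for all $m$. For the Linex loss $e^{\gamma(a-b)}-\gamma(a-b)-1$, it suffices that $\rho\le\mu/(\nu|\gamma|)$.

With the convention $\sigma_{\min}(X_\emptyset)=\|X\|$, set
$$\kappa=\frac\nu\mu,\quad M=\|X\|,\quad \sigma=\min_{z\in Z}\sigma_{\min}(X_{A(z)}),\quad \omega=\frac1{\nu M^2},\quad \Gamma=\frac{\kappa M^2}{\sigma^2}\ge1 .$$

**Lemma 1.** *There is $\eta>0$ such that, for all $z\in Z$, the set $B(z)=\{j:|X_j^\top q^\star(z)|\ge\lambda-\eta\}$ satisfies $\sigma_{\min}(X_{B(z)})\ge\sigma$.*

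If $X$ has full column rank, all results also hold with $\sigma=\sigma_{\min}(X)$ and $\eta=\infty$.

Let $\mathcal S$ be soft thresholding at level $\omega\lambda$. For $(\beta,q)\in\mathbb R^p\times\mathbb R^N$, define
$$\xi(\beta,q)=\beta-\omega X^\top q,\qquad r(\beta,q)=\beta-\mathcal S(\xi(\beta,q)).$$
Optimality gives $r(\beta^\star,q^\star)=0$. We write $\xi^\star=\xi(\beta^\star,q^\star)$.

## 3. High-Order Computation of the Solution Path

We traverse $Z$ downward from $z_0=z_{\max}$. At $z_t$, a corrector returns any $\hat\beta$ with $\|\hat\beta-\beta^\star(z_t)\|\le\epsilon_{\rm tol}$. Put $\hat u=X\hat\beta$, $\hat q=\nabla f_{z_t}(\hat u)$ and $\hat\xi=\xi(\hat\beta,\hat q)$. A second tolerance $\delta>0$ governs kink detection. We always require
$$36\,\Gamma\sqrt p\;\epsilon_{\rm tol}\le\delta\le\delta_0:=\frac{\min\{\omega\eta,\ \rho/M\}}{14\,\Gamma}.\tag{2}$$

### 3.1 Solution Estimation

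Let $A=A_t$ be the working set chosen in Section 3.2. Let $D$ be diagonal, with $D_{ii}=\partial_2^2\ell(y_i,\hat u_i)$ for $i\le n$ and $D_{NN}=\mu$. Define
$$G=\mu(X_A^\top DX_A)^{-1}X_A^\top,\quad H=X_AG,\quad h=\max_{i\le N}H_{ii},\quad \chi=\max_{i\le n}|H_{iN}|.$$
The matrix $H$ is positive semidefinite. Since $D\succeq\mu I$, it is dominated by the ordinary hat matrix of $X_A$. Hence $\chi\le h\le1$.

Set $c_{il}=\partial_2^{l+1}\ell(y_i,\hat u_i)/(\mu\,l!)$ and $R_1=-\mathbf e_N$. For $k=1,\dots,m$, compute
$$\beta^{[k]}_A=-GR_k,\qquad \beta^{[k]}_{A^c}=0,\qquad U_k=X\beta^{[k]}=-HR_k,$$
where, for $k\ge2$,
$$R_{k,N}=0,\qquad R_{k,i}=[\tau^k]\sum_{l=2}^k c_{il}\Big(\sum_{j=1}^{k-1}U_{j,i}\tau^j\Big)^l\quad(i\le n).$$
These vectors define polynomial models of the weights and the loss gradient:
$$P(\tau)=\hat\beta+\sum_{k=1}^m\beta^{[k]}\tau^k,\qquad Q(\tau)=\hat q+\sum_{k=1}^m(DU_k+\mu R_k)\tau^k.$$
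Because $X_A^\top DU_k=-\mu X_A^\top R_k$, we have
$$P_{A^c}(\tau)=\hat\beta_{A^c},\qquad X_A^\top Q(\tau)=X_A^\top\hat q\qquad\text{for all }\tau.\tag{3}$$
The candidate enters through a single scalar equation,
$$\partial_2\ell\big(z,x_N^\top P(\tau)\big)=Q_N(\tau).\tag{4}$$
Our predictor is $\tilde\beta(z)=P(\tau(z))$, where $\tau(z)$ is the root specified in Lemma 3. The variable $\tau$ is the increment of a working response for the test point, as in iteratively reweighted least squares. For $m=1$ and the same working set, the Sherman–Morrison formula shows that $P$ follows the same line as the predictor of Guha et al., with a different parametrization.

### 3.2 Active Set Updates

Let $I_0=[-\omega\lambda,\omega\lambda]$, $I_1=[\omega\lambda,\infty)$ and $I_{-1}=-I_1$. For a sign vector $s$, put $\mathcal I_s=\prod_jI_{s_j}$. The exact signs $s^\star(z)=\operatorname{sign}\beta^\star(z)$ satisfy $\xi^\star(z)\in\mathcal I_{s^\star(z)}$.

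Call $\varsigma\in\{-1,0,1\}$ *admissible* for coordinate $j$ at $z_t$ if $\operatorname{dist}(\hat\xi_j,I_\varsigma)\le\epsilon_{\rm tol}$. Starting from $s_{-1}=0$, let $s_{t,j}$ be the admissible sign closest to $s_{t-1,j}$, and let $A_t$ be the support of $s_t$. This rule is a discrete form of the play operator from the theory of hysteresis (Krasnosel'skii and Pokrovskii, 1989).

**Lemma 2.** *The admissible signs for coordinate $j$ are consecutive integers and include $s_j^\star(z_t)$. Moreover, $A_t\subseteq B(z_t)$, so $G$ is well defined.*

Given an optional cap $\bar\Delta\in(0,\infty]$, put $\Delta_t=\min\{\bar\Delta,\rho/(24\kappa^2h)\}$. The next point $z_{t+1}$ is the largest $z<z_t$ at which $z=z_{\min}$, or $z=z_t-\Delta_t$, or
$$\operatorname{dist}\big(\xi(P(\tau(z)),Q(\tau(z))),\ \mathcal I_{s_t}\big)=\delta.\tag{5}$$
The distance in (5) is at most $\delta/36$ at $z_t$. By continuity it is at most $\delta$ throughout the step.

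### 3.3 Solution Updates

The prediction at the end of each step warm starts the next corrector.

> **Algorithm 1: Homotopy of order $m$**
>
> Set $t=0$, $z_0=z_{\max}$ and $s_{-1}=0$. While $z_t>z_{\min}$:
>
> 1. **Corrector.** Compute $\hat\beta$ at $z_t$ to accuracy $\epsilon_{\rm tol}$.
> 2. **Signs.** Update $s_t$ and $A_t$.
> 3. **Predictor.** Form $P$ and $Q$, find $z_{t+1}$, and store $\tilde\beta$ on $[z_{t+1},z_t]$.
> 4. Increase $t$ by one.

At a shared endpoint, either stored value may be used. Forming $P$, $Q$ and $\xi(P,Q)$ takes one factorization and $O(N|A|^2+mNp+Nm^3)$ operations in total. The squared distance in (5) is piecewise polynomial in $\tau$, with $O(pm)$ pieces of degree at most $2m$. We treat scalar root finding as exact.

## 4. Conformal Prediction from the Approximate Path

Assume $k_\alpha=\lceil N(1-\alpha)\rceil\le n$. Let $F(z,u)$ be $|z-u_N|$ minus the $k_\alpha$-th smallest of the values $|y_i-u_i|$, $i\le n$. The full conformal set within $Z$ is
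$$\mathcal C=\{z\in Z:F(z,u^\star(z))\le0\}.$$
Section 5 supplies a uniform bound $\bar E$ on $\|X\tilde\beta(z)-u^\star(z)\|$. Following the enclosure approach of Ndiaye and Takeuchi (2019) and Ndiaye (2022), define
$$\mathcal C^\pm=\{z\in Z:F(z,X\tilde\beta(z))\le\pm2\bar E\}.$$

**Proposition 1.** *We have $\mathcal C^-\subseteq\mathcal C\subseteq\mathcal C^+$. If the data are exchangeable and the assumptions hold almost surely, then*
$$\mathbb P(y_{n+1}\in\mathcal C^+)\ge1-\alpha-2/N.$$
*If all ordinary leverages of all the matrices $X_{A(z)}$ are at most $1/(4\kappa)$, then $\mathcal C^+\setminus\mathcal C$ has Lebesgue measure at most $16\bar E$.*

The term $2/N$ comes only from the restriction to $Z$, as in Guha et al. (2023).

## 5. Theoretical Analysis

We first measure how well the polynomial pair satisfies the optimality conditions, and then convert this residual into an error. Neither step requires the exact active set to stay fixed. For $k\ge2$, define
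$$V_k(\chi,h)=\chi^{\lceil k/2\rceil}h^{\lfloor k/2\rfloor-1/2},\qquad
\mathcal E_m(\Delta)=\frac\rho4\,V_{m+1}(\chi,h)\Big(\frac{12\kappa\Delta}{\rho}\Big)^{m+1}.$$

**Lemma 3.** *Assume (S$_m$), and let $z\in Z$ satisfy $\Delta=|z-z_t|\le\rho/(24\kappa^2h)$. Equation (4) has a unique root $\tau(z)$ with $|\tau|\le\rho/(12\kappa h)$. This root is continuous in $z$ and satisfies*
$$|\tau|\le2\kappa\Delta,\qquad XP(\tau)\in J^N,\qquad \|\nabla f_z(XP(\tau))-Q(\tau)\|\le\mu\,\mathcal E_m(\Delta).$$
*For $m=1$, the same holds without (S$_1$) if $\mathcal E_1(\Delta)$ is replaced by $\kappa\sqrt h\,\Delta\,\varpi(\kappa\chi\Delta)/\mu$. Here $\varpi$ is the modulus of continuity of $\partial_2^2\ell$ in its second argument on $Z\times J$.*

The next lemma is an explicit error bound of the type studied by Luo and Tseng (1993).

**Lemma 4.** *Let $z\in Z$, $X\beta\in J^N$, $r=r(\beta,q)$ and $e=\nabla f_z(X\beta)-q$. If $\|r\|\le2\delta_0$ and $E\ge\|e\|/\mu+3\Gamma\sigma\|r\|$, then*
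$$\|X\beta-u^\star(z)\|\le E,\qquad \|\beta-\beta^\star(z)\|\le\frac E\sigma\Big(1+\frac{\mu ME}{\eta}\Big).$$

Together they give our main result.

**Theorem 1 (Error of the predictor).** *Assume (A1), (A2), (S$_m$) and (2). Algorithm 1 terminates. For every step and every $z\in[z_{t+1},z_t]$,*
$$\|X\tilde\beta(z)-u^\star(z)\|\le E:=\frac\rho4\,\chi^{\lceil\frac{m+1}2\rceil}h^{\lfloor\frac{m+1}2\rfloor-\frac12}\Big(\frac{12\kappa|z-z_t|}{\rho}\Big)^{m+1}+6\Gamma\sigma\delta,$$
$$\|\tilde\beta(z)-\beta^\star(z)\|\le\frac E\sigma\Big(1+\frac{\mu ME}{\eta}\Big).$$
*For $m=1$, condition (S$_1$) can be dropped with the substitution in Lemma 3.*

Thus (A1) and (A2) alone already replace the linear term of (1) by $o(|z-z_t|)$. Given the constants of the loss, the first term of $E$ depends on the design only through $\chi$ and $h$. It tends to zero with $\chi$ even when $h$ is of order one, as it is when the number of active variables is proportional to $n$. The tolerance term carries a conditioning factor that is absent from (1), but the user can make it arbitrarily small.

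Our predictor stays in an affine space of dimension at most $m$. So does any polynomial of degree $m$ in any parametrization, and any affine combination of $m+1$ fixed refits. None of these has a better worst-case rate.

**Theorem 2 (Optimality).** *There are absolute constants $\mu,\nu,\rho,\Delta_0>0$ and constants $c_m>0$ with the following property. Let $m\ge1$, $0<\chi_0\le h_0\le1$ and $0<\Delta\le\Delta_0$. There is a Linex instance on $Z=[0,1]$, satisfying (A1), (A2) and (S$_m$), such that:*

1. *$M\le\sqrt3\,\sigma$, and no weight vanishes on $[1-\Delta,1]$;*
2. *the exact fit at $z_0=1$ has $\chi\le\chi_0$ and $h\le h_0$;*
3. *every affine space $\mathcal V\subset\mathbb R^p$ of dimension at most $m$ satisfies*
$$\sup_{z\in[1-\Delta,1]}\ \inf_{\beta\in\mathcal V}\|X\beta-u^\star(z)\|\ge c_m\,V_{m+1}(\chi_0,h_0)\,\Delta^{m+1}.$$

*The same lower bound, divided by $\sqrt3\,\sigma$, holds for the weights.*

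It remains to show that the algorithm does not spend refits on spurious kinks. Let $K$ be the total variation of $s^\star$ on $Z$ in the $\ell_1$ norm. It counts entries into and exits from the support. Let
$$K_0=\#\{j:0<|\beta_j^\star(z_{\max})|\le2\epsilon_{\rm tol}\}.$$
This is at most the initial support size, and is zero for small enough $\epsilon_{\rm tol}$.

**Theorem 3 (Number and cost of refits).** *In the setting of Theorem 1, suppose that every step satisfies*
$$\mathcal E_m(z_t-z_{t+1})\le\frac{\delta\sigma^2}{4M}.\tag{6}$$
*Then $\sup_Z\|\tilde\beta-\beta^\star\|\le14\Gamma\delta$, and the number of corrector calls is at most*
$$1+K+K_0+|Z|/\min_t\Delta_t.$$
*If $\epsilon_{\rm tol}=\delta/(36\Gamma\sqrt p)$, each call after the first can be implemented by $1+\lceil\Gamma\log(504\,\Gamma^2\sqrt p)\rceil$ proximal gradient iterations.*

**Corollary 1.** *Suppose that (S$_m$) holds for all $m$ with one $\rho$. For $0<\epsilon\le14\Gamma\delta_0$, take $\delta=\epsilon/(14\Gamma)$, $\bar\Delta=\infty$, and any order*
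$$m\ge\log_2\frac{168\,\kappa\Gamma M|Z|}{\sigma^2\epsilon}.$$
*Then $\sup_Z\|\tilde\beta-\beta^\star\|\le\epsilon$, with at most $1+K+K_0+24\kappa^2\bar h|Z|/\rho$ corrector calls. Here $\bar h\le1$ is the largest value of $h$ encountered.*

For fixed $m$, a cap $\bar\Delta$ proportional to $\epsilon^{1/(m+1)}$ enforces (6) and gives $K+K_0+O(\epsilon^{-1/(m+1)})$ calls.

## 6. Examples

We compare the guarantees analytically, with the constants of the loss fixed and the tolerance terms omitted.

**Well-conditioned designs.** Suppose that $|X_{ij}|\le1$, $X^\top X\succeq cnI$ and $|A_t|\le d$. Then $\chi\le h\le d/(cn)$, and we may take $\sigma\ge\sqrt{cn}$ and $\eta=\infty$. The bounds on the weights are as follows.

| Guarantee | Order of the bound |
|---|---|
| Guha et al. (2023), equation (1) | $\Delta/\sqrt n$ at best |
| Theorem 1, $m=1$ | $d^{3/2}(\Delta/n)^2$ |
| Theorem 1, fixed $m$ | $d^{m+1/2}(\Delta/n)^{m+1}$ |

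**Polynomials in the label.** Take one constant feature, $y_1=\dots=y_n=1$, $Z=[0,1]$, $\lambda=1$ and $\ell(a,b)=e^{b-a}-(b-a)-1$. For $n\ge2$, the optimality condition gives
$$\beta^\star(z)=1-\log(1+e^{1-z}/n).$$
The derivative of order $m+1$ has magnitude $e^{1-z}/n+O_m(n^{-2})$. For large $n$, a finite difference of order $m+1$ shows that every polynomial of degree $m$ in $z$ has error $\Omega_m(\Delta^{m+1}/n)$ on an interval of length $\Delta$. Theorem 1 gives $O_m((\Delta/n)^{m+1})$. The change of variable (4) therefore gains a factor $n^m$ over Taylor expansion or interpolation in the label.

## 7. Conclusion

We determined the optimal error of a predictor with $m$ directions, up to constants depending on $m$ and the loss. The same predictor traces the full path to high accuracy with a number of refits governed by the exact sign changes.

Two limitations remain. We do not bound $K$, and the analogous count for the Lasso regularization path can be exponential (Mairal and Yu, 2012). Also, like (1), our bounds require bounded curvature, so they do not cover $|a-b|^q$ with $q<2$ near a zero residual.

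## Appendix A. Proofs for Properties of the Model

For $u\in J^N$, the mean value theorem gives a diagonal matrix $\bar D$ with
$$\nabla f_z(u)-q^\star(z)=\bar D(u-u^\star(z)),\qquad \mu I\preceq\bar D\preceq\nu I,\qquad 0\preceq\omega X^\top\bar DX\preceq I.\tag{7}$$

### A.1 Proof of Lemma 1

Monotonicity of the subdifferential gives $\langle q^\star(z)-q^\star(z'),u^\star(z)-u^\star(z')\rangle\le0$. With (A1), this yields
$$\|u^\star(z)-u^\star(z')\|\le\kappa|z-z'|.\tag{8}$$
Hence $q^\star$ is continuous. Each $z$ therefore has a neighborhood and a number $\eta_z>0$ such that $|X_j^\top q^\star(z')|<\lambda-\eta_z$ for all $j\notin A(z)$ and all $z'$ in that neighborhood. Take a finite subcover of $Z$, and let $\eta$ be the smallest corresponding $\eta_z$. Every $B(z')$ is then contained in some $A(z)$. Removing columns from a matrix of full column rank cannot decrease its least singular value. ∎

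### A.2 Proof of Lemma 2

By (2), $M\epsilon_{\rm tol}\le\rho/2$, so $\hat u\in J^N$. By (7),
$$\|\hat\xi-\xi^\star(z_t)\|=\|(I-\omega X^\top\bar DX)(\hat\beta-\beta^\star(z_t))\|\le\epsilon_{\rm tol}.\tag{9}$$
Thus the exact sign is admissible. An interval meeting both $I_{-1}$ and $I_1$ also meets $I_0$, so the admissible signs are consecutive.

If $j\in A_t$, then $|\xi_j^\star|\ge\omega\lambda-2\epsilon_{\rm tol}$. Since $\omega|X_j^\top q^\star|=\min\{|\xi_j^\star|,\omega\lambda\}$ and $2\epsilon_{\rm tol}\le\omega\eta$, we get $j\in B(z_t)$. ∎

### A.3 Proof of Lemma 4

Put $B=B(z)$, $d=\beta-r-\beta^\star$, $a=\|Xd\|$ and $b=\|d_{B^c}\|$. Lemma 1 and $\sigma\le M$ give
$$\|d\|\le(a+Mb)/\sigma+b\le(a+2Mb)/\sigma.\tag{10}$$
By the definition of soft thresholding, $v=r/\omega-X^\top q$ belongs to $\lambda\,\partial\|\beta-r\|_1$. Let $v^\star=-X^\top q^\star$. Every product $(v_j-v_j^\star)d_j$ is nonnegative. For $j\notin B$ it is at least $\eta|d_j|$, because $\beta_j^\star=0$ and $|v_j^\star|<\lambda-\eta$. Hence $\eta b\le\langle v-v^\star,d\rangle$.

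By (7), $q-q^\star=\bar DX(d+r)-e$. Substituting gives
$$\mu a^2+\eta b\le\|r\|\,\|d\|/\omega+(\|e\|+\nu M\|r\|)\,a.$$
We have $\nu M\le1/(\omega\sigma)=\mu\Gamma\sigma$. Also, $\|r\|\le2\delta_0$ and $\Gamma\ge M/\sigma$ imply $2M\|r\|/(\omega\sigma)\le\eta/2$. Using (10),
$$\mu a^2+\eta b/2\le\mu E'a,\qquad E'=\|e\|/\mu+2\Gamma\sigma\|r\|.$$
Thus $a\le E'$ and $b\le\mu E'^2/(2\eta)$. It follows that $\|X\beta-u^\star\|\le E'+M\|r\|\le E$, and that
$$\|\beta-\beta^\star\|\le\|r\|+\frac{E'}\sigma+\frac{\mu ME'^2}{\eta\sigma}\le\frac E\sigma\Big(1+\frac{\mu ME}\eta\Big).$$
When $\eta=\infty$, the set $B^c$ is empty and the terms in $b$ are absent. ∎

## Appendix B. Proofs for the Predictor

### B.1 Proof of Lemma 3

If $h=0$, then $A$ is empty, $P$ is constant, (4) is linear in $\tau$, and the residual vanishes. Assume $h>0$. Since $H^2\preceq H\preceq I$, every row of $H$ has norm at most $\sqrt h$. Therefore
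$$\|Hv\|\le\|v\|,\quad \|Hv\|_\infty\le\sqrt h\,\|v\|,\quad \|U_1\|\le\sqrt h,\quad \max_{i\le n}|U_{1,i}|=\chi,\quad 0\le U_{1,N}\le h.\tag{11}$$

*Coefficients.* We apply Cauchy's method of majorants in two norms at once. Let $\Lambda_1=1$ and, for $k\ge2$,
$$\Lambda_k=\sum_{l\ge2}\ \sum_{k_1+\dots+k_l=k}\Lambda_{k_1}\cdots\Lambda_{k_l},$$
where all $k_j\ge1$. Since $\frac16+\sum_{l\ge2}4^{-l}=\frac14$, induction on partial sums gives
$$\sum_{k\ge1}\Lambda_k6^{-k}\le\tfrac14.\tag{12}$$
Put $w_k=\chi^{\lceil k/2\rceil}h^{\lfloor k/2\rfloor}$. From $\chi\le h$ we get $w_jw_k\le w_{j+k}$, $w_{k+1}\le hw_k$ and $w_k\le h^k$. We claim that, for $2\le k\le m$,
$$\|U_k\|\le\Lambda_kw_k\rho^{1-k}/\sqrt h,\qquad \|U_k\|_\infty\le\Lambda_kw_k\rho^{1-k}.\tag{13}$$
The second inequality also holds for $k=1$ on the training coordinates.

Consider $l\ge2$ indices $k_1,\dots,k_l$ with sum $k$, and suppose that (13) holds for those exceeding one. Then
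$$\rho^{1-l}\Big\|\Big(\prod_{j=1}^lU_{k_j,i}\Big)_{i\le n}\Big\|\le\Big(\prod_{j=1}^l\Lambda_{k_j}\Big)\frac{w_k\,\rho^{1-k}}{\sqrt h}.\tag{14}$$
Indeed, if some $k_j\ge2$, bound that factor in the Euclidean norm and the others in the maximum norm, and use $\prod_jw_{k_j}\le w_k$. Otherwise $l=k$, and the norm is at most $\sqrt h\,\chi^{k-1}\le w_k/\sqrt h$.

By (S$_m$), $|c_{il}|\le\rho^{1-l}$. Summing (14) gives $\|R_k\|\le\Lambda_kw_k\rho^{1-k}/\sqrt h$. Now (11) yields (13), which completes the induction.

*The scalar equation.* Let $U(\tau)=\sum_{k\le m}U_k\tau^k$, and suppose that $x:=6h|\tau|/\rho\le1/(2\kappa)$. By (11)–(13), $\|U(\tau)\|_\infty\le\rho/4$. Together with $M\epsilon_{\rm tol}\le\rho/2$, this gives $XP(\tau)\in J^N$.

For $k\ge2$ we have $kx^{k-1}\le2x$, and $\sum_{k\ge2}\Lambda_k6^{-k}\le1/12$. The last coordinate of $U'(\tau)$ therefore satisfies
$$|U'(\tau)_N-H_{NN}|\le6h\sum_{k\ge2}\Lambda_k6^{-k}kx^{k-1}\le hx\le\frac1{2\kappa}.$$
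Let $\Psi(\tau,z)$ be the left side of (4) minus the right side. Since $Q_N(\tau)=\hat q_N+\mu U(\tau)_N-\mu\tau$,
$$\partial_\tau\Psi=\mu+(\partial_2^2\ell-\mu)\,U'(\tau)_N\ge\mu/2,\qquad |\Psi(0,z)|\le\nu\Delta.$$
As $2\kappa\Delta\le\rho/(12\kappa h)$, there is a unique root in the stated range, and $|\tau(z)|\le2\kappa\Delta$. The lower bound on $\partial_\tau\Psi$ also gives continuity in $z$.

*The residual.* Let $e=\nabla f_z(XP(\tau))-Q(\tau)$ at this root. Equation (4) gives $e_N=0$. For $i\le n$, Taylor's theorem gives
$$\frac{e_i}\mu=\sum_{l=2}^mc_{il}U(\tau)_i^l+\tilde c_i\,U(\tau)_i^{m+1}-\sum_{k=2}^mR_{k,i}\tau^k,\qquad|\tilde c_i|\le\rho^{-m}.$$
Expand the powers, holding the numbers $\tilde c_i$ fixed. The terms of degree at most $m$ cancel by the definition of $R_k$. Applying (14) to the others,
$$\frac{\|e\|}\mu\le\frac\rho{\sqrt h}\sum_{k>m}\Lambda_kw_k\Big(\frac{|\tau|}\rho\Big)^k
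\le\frac{\rho\,w_{m+1}}{\sqrt h}\Big(\frac{6|\tau|}\rho\Big)^{m+1}\sum_{k>m}\Lambda_k6^{-k}x^{k-m-1}.$$
By (12) and $|\tau|\le2\kappa\Delta$, this is at most $\mathcal E_m(\Delta)$.

*The case $m=1$ without (S$_1$).* Here $U(\tau)=\tau U_1$, so $XP(\tau)\in J^N$ as before and $\partial_\tau\Psi\ge\mu$. Thus $|\tau|\le\kappa\Delta$. For $i\le n$ we have $|e_i|\le|\tau U_{1,i}|\,\varpi(\chi|\tau|)$, and (11) gives the result. ∎

### B.2 Proof of Theorem 1

Fix a step, and write $s=s_t$ and $\epsilon'=\sqrt p\,\epsilon_{\rm tol}$. Define
$$\pi_j(\beta,q)=\begin{cases}\beta_j,&s_j=0,\\ \omega(X_j^\top q+\lambda s_j),&s_j\ne0.\end{cases}$$
If $s_j=0$, then $r_j-\pi_j=-\mathcal S(\xi_j)$. Otherwise, $r_j-\pi_j$ is the projection of $\xi_j$ on $I_0$, minus $\omega\lambda s_j$. In both cases it is a 1-Lipschitz function of $\xi_j$ that vanishes on $I_{s_j}$. Hence, for every pair $(\beta,q)$,
$$\|r-\pi\|\le\operatorname{dist}(\xi,\mathcal I_s).\tag{15}$$
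By (9) and nonexpansiveness of $\mathcal S$, $\|r(\hat\beta,\hat q)\|\le2\epsilon_{\rm tol}$. Admissibility gives $\operatorname{dist}(\hat\xi,\mathcal I_s)\le\epsilon'$. By (3), $\pi(P(\tau),Q(\tau))$ is constant in $\tau$. Therefore
$$\|\pi(P(\tau),Q(\tau))\|\le3\epsilon'.\tag{16}$$
The stopping rule and (15) now give $\|r(P,Q)\|\le3\epsilon'+\delta\le2\delta$ throughout the step. Lemmas 3 and 4 give both error bounds.

For termination, note that $\|\beta^{[k]}\|\le\|U_k\|/\sigma$. By B.1, the nonconstant coefficients of $P$ and $Q$ are thus bounded uniformly in $t$, and $|\tau(z)|\le2\kappa|z-z_t|$. To trigger (5), the distance must rise from at most $\delta/36$ to $\delta$. The caps $\Delta_t$ are also bounded below. All steps that do not reach $z_{\min}$ therefore have a common positive lower bound on their length. ∎

## Appendix C. Proof of Theorem 2

Use $\ell(a,b)=e^{b-a}-(b-a)-1$. We first work at $\lambda=0$ and then pass to a small positive $\lambda$.

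*The instance.* Let $\varepsilon_m\in(0,1/2]$ be a constant fixed below. Set
$$n_2=\lceil1/h_0\rceil,\qquad\bar\varepsilon=\varepsilon_m\chi_0/h_0,\qquad n_1=\lceil n_2/(2\bar\varepsilon^2)\rceil,\qquad\varepsilon=\sqrt{n_2/(2n_1)}.$$
Then $h_0/2\le1/n_2\le h_0$ and $\bar\varepsilon/2\le\varepsilon\le\bar\varepsilon$.

There are $m+1$ blocks of two features. Each block has its own training rows, which vanish outside it: $n_1$ copies of $(\varepsilon,\varepsilon)$, $n_1$ copies of $(-\varepsilon,\varepsilon)$, and $n_2$ copies of $(0,1)$. The test row equals $(\gamma_j,0)$ in block $j$, where $\gamma_j=2j/((m+1)(m+2))$. Note that $\sum_j\gamma_j=1$. The training labels are $y_i=x_i^\top\mathbf 1\in[0,1]$. At $z=1$, the unpenalized solution is $\mathbf 1$.

The training Gram matrix $W$ has diagonal blocks $\operatorname{diag}(n_2,2n_2)$. Hence $n_2I\preceq X^\top X\preceq3n_2I$, which gives (A2) and $M\le\sqrt3\,\sigma$.

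For $0\le\lambda\le1/p$ and $z\in[0,1]$, the objective at $\mathbf 1$ is less than 2. Every optimal residual therefore has magnitude at most 3. Conditions (A1) and (S$_m$) hold with $J=[-4,5]$, $\mu=e^{-5}$, $\nu=e^5$ and $\rho=1/\kappa$. Set $\Delta_0=1/(2\kappa)$. By (8), all unpenalized weights are at least $1/2$ on $[1-\Delta_0,1]$.

At $z=1$ we have $X^\top DX=W+\mu x_Nx_N^\top$. All rows have norm at most one, so $h\le\mu/n_2<h_0$. The Sherman–Morrison formula gives
$$\chi\le\mu\max_{i\le n}|x_i^\top W^{-1}x_N|\le\mu\varepsilon/n_2<\chi_0.$$

*The path.* Write the weights in block $j$ as $(1+a_j,1+b_j)$, and put $\theta=1-e^{u_N-z}$. The optimality equations are
$$e^{\varepsilon b_j}\sinh(\varepsilon a_j)=\frac{\varepsilon\gamma_j\theta}{n_2},\qquad
\frac{e^{\varepsilon b_j}\cosh(\varepsilon a_j)-1}{\varepsilon}+e^{b_j}-1=0.$$
With $x=\sqrt\varepsilon\,\gamma_j\theta/n_2$, eliminating $a_j$ gives
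$$\frac{\sqrt{e^{2\varepsilon b_j}+\varepsilon x^2}-1}{\varepsilon}+e^{b_j}-1=0.$$
The left side extends analytically to $\varepsilon=0$, where it equals $b_j+x^2/2+e^{b_j}-1$. The implicit function theorem gives $b_j=\mathsf B(x,\varepsilon)$, with $\mathsf B$ analytic near $(0,0)$, even in $x$, and zero at $x=0$. Then
$$a_j=\varepsilon^{-1}\operatorname{arsinh}\big(\sqrt\varepsilon\,xe^{-\varepsilon\mathsf B}\big)=\varepsilon^{-1/2}x+\varepsilon^{1/2}\mathsf C(x,\varepsilon).$$
Here $\mathsf C$ is analytic, odd in $x$, has no linear term in $x$, and satisfies $\mathsf C(x,0)=-x\mathsf B(x,0)-x^3/6$.

For small $\theta\le0$, these formulas give the exact solution at $z(\theta)=1+\sum_j\gamma_ja_j-\log(1-\theta)$. Since $a_j\le0$ and $|a_j|=O(|\theta|)$, there is an absolute constant $C_1$ with
$$1-C_1|\theta|\le z(\theta)\le1.\tag{17}$$

*The coefficients do not vanish.* Let $\phi_k(\varepsilon)=[x^k](\mathsf B+\mathsf C)$ for $k\ge2$. We have $\mathsf B(x,0)=\psi(-x^2/2)$, where $\psi$ is the inverse of $b\mapsto b+e^b-1$. Differentiating $\psi'=1/(1+e^\psi)$ gives
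$$\psi^{(k)}=\frac{p_k(e^\psi)}{(1+e^\psi)^{2k-1}},\qquad p_1=1,\qquad p_{k+1}(w)=w(1+w)p_k'(w)-(2k-1)w\,p_k(w).$$
These polynomials have integer coefficients, and $p_{k+1}(1)\equiv p_k(1)\pmod2$. Thus $p_k(1)$ is odd, and $\phi_{2k}(0)\ne0$ for all $k\ge1$. Moreover, $\phi_3(0)=\frac14-\frac16\ne0$, and $\phi_{2k+1}(0)=-\phi_{2k}(0)$ for $k\ge2$.

Choose $\varepsilon_m$ so small that, uniformly for $0\le\varepsilon\le\varepsilon_m$, the coefficients $\phi_2,\dots,\phi_{m+1}$ are bounded away from zero and Cauchy's estimates give $|\phi_k|\le C_2^k$ for all $k\ge2$.

*The distance from an affine space.* Put $v_k=\varepsilon^{\lceil k/2\rceil}n_2^{1/2-k}$, which is nonincreasing in $k$. The expansions above give
$$\sqrt{n_2}\,(a_j+b_j)=\sum_{k\ge1}S_k\gamma_j^k\theta^k,\qquad S_1=n_2^{-1/2}\ge v_1,\qquad S_k=\phi_k(\varepsilon)v_k\quad(k\ge2).$$
Compose the affine map $\beta\mapsto(\sqrt{n_2}(a_j+b_j))_j$ with the inverse of the Vandermonde matrix $(\gamma_j^k)_{j,k=1}^{m+1}$. The resulting map $\mathcal L:\mathbb R^p\to\mathbb R^{m+1}$ satisfies
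$$\|\mathcal L\beta-\mathcal L\beta'\|\le O_m(1)\,\|X(\beta-\beta')\|,$$
because $X^\top X\succeq n_2I$. For $|\theta|$ below an absolute constant, it also satisfies
$$\mathcal L\beta^\star(z(\theta))=(S_k\theta^k)_{k=1}^{m+1}+O_m(v_{m+1}|\theta|^{m+2}).\tag{18}$$

If $\dim\mathcal V\le m$, then $\mathcal L\mathcal V$ lies in a hyperplane $\{\langle g,\cdot\rangle=g_0\}$ with $\|g\|=1$. For $0<\vartheta\le1$, equivalence of norms on polynomials of degree at most $m+1$ gives
$$\sup_{-\vartheta\le\theta\le0}\Big|\sum_{k=1}^{m+1}g_kS_k\theta^k-g_0\Big|\ge c_m'\max_{1\le k\le m+1}|g_kS_k|\vartheta^k\ge c_m''\,v_{m+1}\vartheta^{m+1}.$$
Take $\vartheta$ to be $\Delta$ times a sufficiently small constant depending only on $m$. By (17), $z(\theta)\in[1-\Delta,1]$. The remainder in (18) is then at most half the last bound. The required distance is therefore $\Omega_m(v_{m+1}\Delta^{m+1})$, and
$$v_{m+1}=V_{m+1}(\varepsilon/n_2,1/n_2)=\Omega_m\big(V_{m+1}(\chi_0,h_0)\big).$$

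*Positive penalty.* By strong convexity on $J^N$, the penalized and unpenalized paths differ by at most $\lambda\sqrt p/(\mu n_2)$, uniformly on $Z$. For sufficiently small $\lambda>0$, the weights remain positive on $[1-\Delta,1]$, the strict bounds on $\chi$ and $h$ persist, and at least half the lower bound remains for every $\mathcal V$. The statement for weights follows from $M\le\sqrt3\,\sigma$. ∎

## Appendix D. Proofs for the Number of Refits

### D.1 Proof of Theorem 3

*Accuracy.* By (6), the quantity $E$ in Theorem 1 is at most $7\Gamma\sigma\delta$. By (2), $\mu ME/\eta\le\mu M\sigma\omega/2\le1$. The error in the weights is thus at most $14\Gamma\delta$.

*Each detected kink changes a sign.* Suppose that a step ends by (5) at $z=z_{t+1}>z_{\min}$, and that $s_{t+1}=s_t=s$. Use $\pi$ and $\epsilon'$ from B.2, and evaluate $P$ and $Q$ at $\tau(z)$.

Since $s$ is admissible at $z$, (9) gives $\operatorname{dist}(\xi^\star(z),\mathcal I_s)\le2\epsilon'$. By (15) and (16), the vector $g=\pi(P,Q)-\pi(\beta^\star(z),q^\star(z))$ has norm at most $5\epsilon'$.

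Put $d=P-\beta^\star(z)$ and $e=\nabla f_z(XP)-Q$. By (7), with $A=A_t$,
$$d_{A^c}=g_{A^c},\qquad\omega X_A^\top(\bar DXd-e)=g_A.$$
Lemmas 1 and 2 give $\omega X_A^\top\bar DX_A\succeq I/\Gamma$, and (7) gives $\|\omega X_A^\top\bar DX_{A^c}\|\le1$. Thus $\|d_A\|\le\Gamma(10\epsilon'+\omega M\|e\|)$, and
$$\|d\|\le\Gamma(15\epsilon'+\omega M\|e\|).$$
Moreover, $\xi(P,Q)-\xi^\star(z)=(I-\omega X^\top\bar DX)d+\omega X^\top e$. Using $\Gamma\omega=1/(\mu\sigma^2)$, Lemma 3, (2) and (6), we obtain
$$\delta=\operatorname{dist}(\xi(P,Q),\mathcal I_s)\le17\Gamma\epsilon'+\frac{2M\|e\|}{\mu\sigma^2}\le\frac{17}{36}\delta+\frac12\delta<\delta.$$
This contradiction shows that $s_{t+1}\ne s_t$.

*Counting sign changes.* By Lemma 2, $s_{t,j}$ lies between $s_{t-1,j}$ and $s_j^\star(z_t)$. With $\Phi_t=\|s_t-s^\star(z_t)\|_1$, this gives, for $t\ge1$,
$$\|s_t-s_{t-1}\|_1+\Phi_t=\|s_{t-1}-s^\star(z_t)\|_1\le\Phi_{t-1}+\|s^\star(z_t)-s^\star(z_{t-1})\|_1.$$
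Summing yields $\sum_{t\ge1}\|s_t-s_{t-1}\|_1\le\Phi_0+K$. An initial sign is wrong only if zero is admissible while $\beta_j^\star(z_0)\ne0$. By (9), this forces $|\beta_j^\star(z_0)|\le2\epsilon_{\rm tol}$. Hence $\Phi_0\le K_0$.

At most $K+K_0$ nonfinal steps therefore end by (5). At most $|Z|/\min_t\Delta_t$ end at the cap, and there is one final step.

*Corrector cost.* Iterate $\beta^+=\mathcal S(\beta-\omega X^\top\nabla f_z(X\beta))$ from the warm start. Its error is at most $14\Gamma\delta\le\min\{\omega\eta,\rho/M\}$. By (7), the gradient step lands within $\|\beta-\beta^\star\|$ of $\xi^\star$. The error therefore never increases, and the fitted values stay in $J$.

For $j\notin B(z)$ we have $|\xi_j^\star|<\omega(\lambda-\eta)$. So from the first iteration on, the iterates are supported in $B=B(z)$. Each further iteration multiplies the error by at most
$$\|I-\omega X_B^\top\bar DX_B\|\le1-1/\Gamma.$$
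The required reduction factor is $14\Gamma\delta/\epsilon_{\rm tol}=504\,\Gamma^2\sqrt p$, which gives the stated count. ∎

### D.2 Proof of Corollary 1

Since $\chi\le h\le1$, a step of length $\Delta\le\min\{|Z|,\rho/(24\kappa^2h)\}$ satisfies
$$\mathcal E_m(\Delta)\le3\kappa\sqrt h\,\Delta\,(12\kappa h\Delta/\rho)^m\le3\kappa|Z|\,2^{-m}.$$
The choice of $m$ gives (6), and Theorem 3 applies. ∎

## Appendix E. Proof of Proposition 1

The function $F(z,\cdot)$ is 2-Lipschitz in the maximum norm, which gives both inclusions. Under exchangeability, the unrestricted conformal set has coverage at least $1-\alpha$ (Vovk et al., 2005). The test label is strictly the largest or strictly the smallest label with probability at most $2/N$. This proves the coverage bound.

By A.1, the supports near any $z$ lie in $A(z)$. With (8), this makes $\beta^\star$ locally Lipschitz. At almost every $z$ it is differentiable, and its zero coordinates have zero derivative. Let $S$ be the support at such a point, and let $D^\star=\nabla^2f_z(u^\star)$. The vector $X_S^\top q^\star$ is locally constant, and differentiating it gives
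$$\frac{du^\star}{dz}=-\partial_1\partial_2\ell(z,u_N^\star)\;X_S(X_S^\top D^\star X_S)^{-1}X_S^\top\mathbf e_N.$$
The matrix here is positive semidefinite and is dominated by $1/\mu$ times the hat matrix of $X_{A(z)}$. Under the leverage hypothesis, each $u_i^\star$ is therefore $\frac14$-Lipschitz. So is the $k_\alpha$-th smallest absolute training residual, which we call $T(z)$.

Now $F(z,u^\star(z))=\max\{g_+(z),g_-(z)\}$, where $g_\pm(z)=\pm(z-u_N^\star(z))-T(z)$. Each $g_\pm$ is monotone, with slope at least $1/2$ in magnitude. On $\mathcal C^+\setminus\mathcal C$, one of them lies in $(0,4\bar E]$. Each of these two conditions defines a set of measure at most $8\bar E$. ∎
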